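\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cond}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\tO}{\tilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lessapprox}
\newcommand{\ddt}{\frac{d}{dt}}

\title{Experts That Cancel: Feature Learning in Soft-Routed\\ Mixture-of-Experts with Optimal Over-Parameterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study joint gradient flow training of sigmoid routers and cubic Hermite experts in the teacher-student model of Liao and Kyrillidis. Their main theorem asserts that $m\gtrsim m^\star\log(m^\star/\delta)$ independently initialized experts recover all $m^\star$ teacher experts in time $O(\sqrt d)$. We show that this is false. Student experts cancel each other in pairs, and in high dimension only about $(m^\star)^{1/4}$ teacher experts are recovered on that time scale, however large $m$ is. We then prove a stronger form of the asserted theorem after one change: the initial weights are made orthonormal. With probability $1-\delta$, all routers and experts are recovered, at explicit times, once $m\ge m^\star+O(\log(1/\delta))$ and $d\ge\tilde\Omega((m/\delta)^4)$. The number of extra experts is optimal up to a constant. Recovery persists for time $\tilde\Omega(\delta^2d/m^2)$, which for constant $\delta$ cannot be improved beyond logarithmic factors. Pruning and fine-tuning then drive the loss to zero.
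\end{abstract}

\section{INTRODUCTION}

A Mixture-of-Experts (MoE) model adds up the outputs of several experts, with weights chosen by a router that looks at the input \citep{jacobs,shazeer}. The router and the experts are normally trained together, and several experts are active on each input. Every expert therefore sees the errors of all the others in its gradient, which makes the training dynamics hard to analyze.

\citet{lk} proposed a tractable model that keeps both features. A student with $m$ sigmoid-routed cubic experts is trained by gradient flow to fit a teacher with $m^\star$ experts on $d$-dimensional Gaussian inputs. Their main theorem states that the teacher's router-expert pairs are recovered one after another in time $O(\sqrt d)$, while the unused student pairs stay almost orthogonal to everything. The driving mechanism is that a small positive alignment $a$ between a student expert and a teacher expert grows like $\dot a=\frac92a^2$.

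The same mechanism also acts between students. The expert activation is odd, so two students with equal routers and opposite experts contribute nothing to the output. A small \emph{negative} alignment between two student experts grows in size by the same quadratic law, and twice as fast, because both vectors move. This competition decides whether the teacher is learned.

\textbf{Contributions.} We show that gradient flow carries out a greedy matching in which student-student edges compete with student-teacher edges. This has three consequences.
\begin{itemize}
\item From an orthogonal initialization, all teacher pairs are recovered with $O(\log(1/\delta))$ extra experts, independently of $m^\star$ (Theorem~\ref{thm:main}). The dimension requirement, the accuracy and the duration of recovery all improve on the bounds asserted by \citet{lk}. Pruning and fine-tuning then reach zero loss (Theorem~\ref{thm:prune}).
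\item From the independent initialization of \citet{lk}, we find the limiting law of the number of recovered pairs. Its mean is $(m^\star)^{1/4}$ up to a factor $O(\sqrt{\log m^\star})$, which disproves their theorem (Theorem~\ref{thm:iid}). Some change to their set-up is thus unavoidable.
\item Our bounds on the number of extra experts and on the duration are matched by lower bounds (Theorem~\ref{thm:sharp}).
\end{itemize}

\textbf{Notations.} The letters $c,C$ denote positive absolute constants. We write $X\lesssim Y$ or $X=O(Y)$ for $|X|\le CY$, and $X\asymp Y$ if this holds in both directions. We write $X\la Y$ or $X=\tO(Y)$ for $|X|\le CY\log^Cd$. The standard Gaussian density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$. Functions of $x$ carry the Gaussian $L^2$ norm and inner product.

\section{RELATED WORKS}

\textbf{Theory of Mixture-of-Experts.} \citet{chen} analyze top-1 routing on clustered data, and \citet{kawata} analyze a procedure that trains the router and the experts in separate stages. \citet{candocia} prove global convergence of gradient EM for Gaussian-gated linear experts, using order $m^\star\log m^\star$ experts and a least-squares warm start. The closest work is \citet{lk}. The model, the pruning rule, and the observation that each router is pulled along by its expert are theirs. We use none of their theorems.

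\textbf{Feature Learning of Neural Networks.} A long plateau followed by a fast transition is typical of activations whose low-order Hermite coefficients vanish \citep{bgj}. The description of the order of recovery by greedy selection of initial alignments is due to \citet{bgp}, for tensor estimation with vectors constrained to stay orthonormal. \citet{ren} prove such a description for two-layer networks with even activations, small initialization and logarithmic multiplicative over-parameterization. Our comparison of blow-up times, and the use of the fact that a learned teacher drops out of the residual, follow their approach. \citet{yarotsky} obtain greedy matching for tensor gradient flow in the limit of vanishing initialization. \citet{simsek} use a coupon-collector argument under the correlation loss, again with a logarithmic factor in the width. In these settings the interaction between unlearned students is weak, absent, or removed by a constraint. \citet{zhou} treat interacting students at standard initialization, with even activations and width at least $d^3$. Redundant neurons that cancel are a known feature of zero-loss solutions \citep{martinelli}; here cancellation is an obstacle to learning. Orthogonal initialization is a standard device \citep{saxe}.

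\section{PRELIMINARY AND SET-UP}

\textbf{Student model.} Let $\pi(s)=1/(1+e^{-s})$, $He_3(s)=s^3-3s$, and $\bar u=u/\|u\|$. For parameters $\theta=\{(v_i,w_i)\}_{i\le m}$ with $v_i,w_i\in\mathbb R^d$, the student is
\[
f(\theta,x)=\sum_{i=1}^m\pi(\bar v_i^\top x)\,He_3(\bar w_i^\top x).
\]

\textbf{Data and teacher model.} Inputs are drawn from $\mathcal N(0,I_d)$. The teacher $f^\star$ has the same form, with $m^\star$ pairs $(\bar v_j^\star,\bar w_j^\star)$ whose $2m^\star$ vectors are orthonormal. Training is the unconstrained gradient flow
\[
\dot\theta=-\nabla\calL(\theta),\qquad \calL(\theta)=\tfrac12\E_x\big[(f(\theta,x)-f^\star(x))^2\big].
\]

\textbf{Initialization.} The \emph{independent initialization} of \citet{lk} draws all vectors independently from $\mathcal N(0,I_d/d)$ and then removes from each $v_i$ its component along $w_i$. The \emph{orthogonal initialization} applies Gram--Schmidt to all $2m$ vectors, so that they form a uniformly random orthonormal list. Neither uses any information about the teacher.

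\section{MAIN RESULT: FEATURE LEARNING BY GREEDY MATCHING}

For $\ell=1,\dots,m^\star$, let $(i_\ell,j_\ell)$ maximize $\bar w_i(0)^\top\bar w_j^\star$ over the indices $i$ and $j$ that have not been chosen yet. Define
\[
T_\ell=\frac{2}{9\,\bar w_{i_\ell}(0)^\top\bar w^\star_{j_\ell}} .
\]
Our main theorem says that student $i_\ell$ recovers teacher $j_\ell$ at time $T_\ell$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\delta\in(0,\frac12)$, $d\ge C$, and
\[
m\ge m^\star+C\log(1/\delta),\qquad d\ge (m/\delta)^4\log^{2C}d .
\]
Put $\eps=m/(\delta\sqrt d)$, $\Delta_\star=\eps^{-1}\log^{-7}d$ and $T_{\rm end}=\eps^{-2}\log^{-C}d\ge\sqrt d$. Run gradient flow from the orthogonal initialization. With probability at least $1-\delta$, we have $0<T_1<\dots<T_{m^\star}\le\frac29\sqrt d$, and the following hold for all $t\le T_{\rm end}$ and all $\ell$.
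\begin{itemize}
\item (Unrecovered pairs) If $t\le T_\ell-\Delta_\star$, then $\bar v_{i_\ell}^\top\bar v^\star_{j_\ell}$ and $\bar w_{i_\ell}^\top\bar w^\star_{j_\ell}$ are $\tO(\eps)$.
\item (Recovered pairs) If $t\ge T_\ell+\Delta_\star$, then $\bar v_{i_\ell}^\top\bar v^\star_{j_\ell}$ and $\bar w_{i_\ell}^\top\bar w^\star_{j_\ell}$ are at least $1-\tO(\eps^4)$.
\item (All other alignments) Apart from these $2m^\star$ alignments, every inner product between two distinct normalized student or teacher vectors is $\tO(\eps)$.
\end{itemize}
If $d\ge(m^2/\delta)^4\log^{2C}d$, the same statement holds with $\eps=m^2/(\delta\sqrt d)$, and in addition the intervals $[T_\ell-\Delta_\star,T_\ell+\Delta_\star]$ are disjoint.
\end{theorem}

The last sentence gives recovery strictly one pair at a time. Under the weaker condition on $d$, several pairs may be in transition together. The table compares Theorem~\ref{thm:main} with Theorem~1 of \citet{lk}.

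\begin{center}
\begin{tabular}{lll}
\hline
 & Asserted by Liao and Kyrillidis & Theorem~\ref{thm:main}\\
\hline
Initialization & independent & orthogonal\\
Number of experts & $\Omega(m^\star\log(m^\star/\delta))$ & $m^\star+O(\log(1/\delta))$\\
Dimension & polynomial ($m^{16}$ in the proof) & $\tilde\Omega(m^4/\delta^4)$\\
Recovery times & $O(\sqrt d)$ & $(1+o(1))T_\ell$, with $T_\ell\le\frac29\sqrt d$\\
Error of recovered pairs & $O(m^7/(\delta^3d^{3/2}))$ & $\tO(m^4/(\delta^4d^2))$\\
Other alignments & $O(m^2/(\delta\sqrt d))$ & $\tO(m/(\delta\sqrt d))$\\
Duration of recovery & $\delta\sqrt d/m^2$ & $\tilde\Omega(\delta^2d/m^2)$\\
Assumption on $\pi$ & checked numerically & none\\
\hline
\end{tabular}
\end{center}

\textbf{Why the initialization has to change.} Consider a graph whose vertices are the $m$ students and the $m^\star$ teachers. Give each student-teacher edge a score with law $\mathcal N(0,1)$ and each student-student edge a score with law $\mathcal N(0,4)$, all independently. Scan the edges of positive score in decreasing order, and accept an edge if neither endpoint is covered yet. Let $\mathsf N$ be the number of covered teachers.

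\begin{theorem}\label{thm:iid}
Fix $m\ge m^\star$, use the independent initialization, and let $d\to\infty$. There are random variables $\mathsf N_d$ converging in law to $\mathsf N$ such that, with probability tending to one:
\begin{itemize}
\item (Recovered pairs) $\mathsf N_d$ teacher pairs each have router and expert alignment $1-\tO(d^{-2})$ with one student pair throughout $[2\sqrt d\log d,\,d^{3/5}]$.
\item (Missed pairs) The vectors of all other teacher pairs have inner product $\tO(d^{-1/2})$ with every normalized student vector throughout $[0,d^{3/5}]$.
\end{itemize}
Moreover, for all $m\ge m^\star\ge C$,
\[
c\,(m^\star)^{1/4}\le\E\mathsf N\le C\,(m^\star)^{1/4}\sqrt{\log m^\star}.
\]
\end{theorem}

By Markov's inequality, full recovery in time $O(\sqrt d)$ has probability at most $C(m^\star)^{-3/4}\sqrt{\log m^\star}+o(1)$ for every $m$. For large $m^\star$ this contradicts Theorem~1 of \citet{lk}, whose proof claims probability $1-7\delta$. The effect is lost in the proof of their Lemma~7 (Appendix~A.4). There, in their notation, $\sum_r\lambda_{i,r,5}I^{(2)}_{r,j}$ is replaced by its $r=i$ term plus a cubic error. However, the $r=j$ term is $\lambda_{i,j,5}\approx\frac12(\bar w_i^\top\bar w_j)^2$, which is quadratic. Theorem~\ref{thm:iid} is asymptotic in $d$, so it does not conflict with their simulation at $d=1000$.

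\textbf{Optimality.} The width, the duration and the bound on the other alignments in Theorem~\ref{thm:main} are of the right order.

\begin{theorem}\label{thm:sharp}
Use the orthogonal initialization.
\begin{itemize}
\item (Width) Fix $m\ge m^\star$ and let $d\to\infty$. With probability at least $2^{-(m-m^\star+1)}-o(1)$, some teacher pair is missed in the sense of Theorem~\ref{thm:iid}.
\item (Duration) Let $m=2m^\star$, $\delta=\frac1{10}$ and $d\ge m^7$. Fix any power of $\log d$ in the last two items of Theorem~\ref{thm:main}, and let $m^\star$ be large enough. With probability at least $\frac12$, some unused expert has alignment at least $cm/\sqrt d$ with a teacher expert at time $\sqrt d$, and those two items do not both hold throughout $[\sqrt d,\,Cd/m^2]$.
\end{itemize}
\end{theorem}

\subsection{A Race Between Edges: A Proof Sketch of Theorem~\ref{thm:main}}

\textbf{Teachers as frozen students.} Since $He_3$ is odd, subtracting a teacher pair is the same as adding a pair with expert $-\bar w_j^\star$. So the residual $f-f^\star$ is a sum of $m+m^\star$ units of one type, some of which cannot move. Recovery of a teacher and cancellation of two students are then the same event.

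\textbf{Clocks.} For two nearly orthogonal units, minus the inner product of their experts satisfies $\dot a\approx\lambda a^2$. Here $\lambda=\frac92$ if one unit moves and $\lambda=9$ if both do. The solution blows up at time $1/(\lambda a(0))$, which we call the clock of the edge. At that time the two units lock together and almost disappear from the residual, so their other edges stop growing. This is greedy matching. Orthogonal initialization makes all student-student clocks infinite.

\textbf{Gaps at initialization.} An edge that loses its race by time $g$ is left with an alignment of order at most $1/g$, plus its initial size. We bound the sum of $1/g$ over the edges at each unit. The sum is $\tO(\eps)$, hardly more than its largest term, so no factor $m$ is lost when errors are added up. A student that loses one teacher remains available for the others, which is why few extra experts suffice.

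\textbf{Bootstrap proof.} We run one continuity argument for all pairs at once. Its delicate point is that clocks must be accurate to within the smallest gap. Under orthogonal initialization, two unlearned students have inner products $\tO(\eps^2)$, and this gives the required accuracy down to $d\approx m^4$. Appendix~\ref{app:main} contains the full proof.

\section{PRUNING AND FINE-TUNING}

The greedy pruning rule of \citet{lk} repeatedly deletes the pair whose removal lowers the loss the most, and stops when no removal lowers it. It completes the training in our parameter range too.

\begin{theorem}\label{thm:prune}
On the event of Theorem~\ref{thm:main}, apply greedy pruning at any time in $[T_{m^\star}+\Delta_\star,T_{\rm end}]$. It keeps exactly the pairs $i_1,\dots,i_{m^\star}$. After gradient flow is run on the pruned model for a further time $t$,
\[
\max_\ell\big(\|\bar v_{i_\ell}-\bar v^\star_{j_\ell}\|+\|\bar w_{i_\ell}-\bar w^\star_{j_\ell}\|\big)\la\eps^2e^{-ct}.
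\]
In particular the loss tends to zero exponentially fast.
\end{theorem}

\textit{Sketch of Proof.} The residual is close to the sum of the unused pairs, which are almost orthogonal functions. After they are deleted, the remaining pairs interact only at second order. See Appendix~\ref{app:prune}.

\section{CONCLUSION}

In this soft-routed MoE, independently initialized experts tend to cancel each other before they find the teacher. Orthogonal initialization prevents this, and an optimal additive number of extra experts then suffices. Three questions are not settled here.

\textbf{The exponent of the dimension.} The duration $d/m^2$ in Theorem~\ref{thm:sharp} meets the learning time $\sqrt d$ at $d=m^4$. This suggests that the exponent $4$ is optimal, but we have not proved it.

\textbf{Cancelled experts at later times.} Theorem~\ref{thm:iid} stops at time $d^{3/5}$. Cancelled experts may still learn on a slower time scale.

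\textbf{Finite samples.} All our results concern the population loss. The sample complexity of online SGD in this model remains open.

\begin{thebibliography}{99}
\bibitem[Ben Arous et al.(2024)]{bgp} G. Ben Arous, C. Gerbelot, and V. Piccolo. Permutation recovery of spikes in noisy high-dimensional tensor estimation. arXiv:2412.14650, 2024.
\bibitem[Ben Arous et al.(2021)]{bgj} G. Ben Arous, R. Gheissari, and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. \emph{JMLR}, 22, 2021.
\bibitem[Candocia et al.(2026)]{candocia} A. Candocia, A. Varma, and M. Davenport. Provably learning mixtures of linear experts. arXiv:2611.05184, 2026.
\bibitem[Chen et al.(2022)]{chen} Z. Chen, Y. Deng, Y. Wu, Q. Gu, and Y. Li. Towards understanding mixture of experts in deep learning. arXiv:2208.02813, 2022.
\bibitem[Jacobs et al.(1991)]{jacobs} R. Jacobs, M. Jordan, S. Nowlan, and G. Hinton. Adaptive mixtures of local experts. \emph{Neural Computation}, 3, 1991.
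\bibitem[Kawata et al.(2025)]{kawata} R. Kawata, K. Matsutani, Y. Kinoshita, N. Nishikawa, and T. Suzuki. Mixture of experts provably detect and learn the latent cluster structure in gradient-based learning. arXiv:2506.01656, 2025.
\bibitem[Liao and Kyrillidis(2025)]{lk} F. Liao and A. Kyrillidis. Guided by the experts: Provable feature learning dynamic of soft-routed mixture-of-experts. arXiv:2510.07205, 2025.
\bibitem[Martinelli et al.(2024)]{martinelli} F. Martinelli, B. \c{S}im\c{s}ek, W. Gerstner, and J. Brea. Expand-and-Cluster: Parameter recovery of neural networks. \emph{ICML}, 2024.
\bibitem[Ren et al.(2025)]{ren} Y. Ren, E. Nichani, D. Wu, and J. D. Lee. Emergence and scaling laws in SGD learning of shallow neural networks. arXiv:2504.19983, 2025.
\bibitem[Saxe et al.(2014)]{saxe} A. Saxe, J. McClelland, and S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. \emph{ICLR}, 2014.
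\bibitem[Shazeer et al.(2017)]{shazeer} N. Shazeer, A. Mirhoseini, K. Maziarz, A. Davis, Q. Le, G. Hinton, and J. Dean. Outrageously large neural networks: The sparsely-gated mixture-of-experts layer. \emph{ICLR}, 2017.
\bibitem[\c{S}im\c{s}ek et al.(2024)]{simsek} B. \c{S}im\c{s}ek, A. Bendjeddou, and D. Hsu. Learning Gaussian multi-index models with gradient flow: Time complexity and directional convergence. arXiv:2411.08798, 2024.
\bibitem[Vershynin(2010)]{vershynin} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.
\bibitem[Yarotsky et al.(2026)]{yarotsky} D. Yarotsky, E. Golikov, and Y. Gusev. Vanishing initialization turns diagonal tensor gradient flow into greedy matching. arXiv:2611.29484, 2026.
\bibitem[Zhou et al.(2026)]{zhou} M. Zhou, W. Xu, S. S. Du, and M. Fazel. Learning orthogonal multi-index models beyond small initialization: Incremental learning, competitive dynamics and symmetry. arXiv:2609.10879, 2026.
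\end{thebibliography}

\appendix
\section*{Supplementary Materials}

Throughout, $k=m^\star$, $n=m+k$, $\Lambda=\log d$, $\eps_0=\Lambda/\sqrt d$, and $d$ exceeds a large absolute constant. All vectors are normalized, and we drop the bars. Differential inequalities for locally Lipschitz functions are meant almost everywhere.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Proof Outline}

\textbf{Units.} For $z=(v,w)$ let $h_z(x)=\pi(v^\top x)He_3(w^\top x)$. There are $n$ \emph{units} $z_\alpha=(v_\alpha,w_\alpha)$: the students, and the teachers with their experts negated, $(v_j^\star,-w_j^\star)$. Then $\calL=\frac12\|R\|^2$ with $R=\sum_\alpha h_{z_\alpha}$. The loss is invariant under rescaling of each parameter vector, so the parameter norms are conserved, and
\[
\dot v_\alpha=-\nu_\alpha\nabla_{v_\alpha}\calL,\qquad \dot w_\alpha=-\mu_\alpha\nabla_{w_\alpha}\calL .
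\]
Gradients are taken on the sphere. The \emph{mobilities} $\nu_\alpha,\mu_\alpha$ are the inverse squared initial norms for a student, and zero for a teacher. Let $Z_\alpha=[v_\alpha,w_\alpha]\in\mathbb R^{d\times2}$, and define
\[
\rho_\alpha=v_\alpha^\top w_\alpha,\qquad a_{\alpha\beta}=-w_\alpha^\top w_\beta,\qquad c_{\alpha\beta}=\text{largest absolute entry of }Z_\alpha^\top Z_\beta .
\]
We call the three entries of $Z_\alpha^\top Z_\beta$ other than $w_\alpha^\top w_\beta$ the \emph{router entries}.

\textbf{The matching.} An \emph{edge} $e=\{\alpha,\beta\}$ joins two units that are not both teachers. Write $a_e=a_{\alpha\beta}$ and $\lambda_e=\frac92(\mu_\alpha+\mu_\beta)$. The \emph{clock} of $e$ is $T_e=1/(\lambda_ea_e(0))$ if $a_e(0)>0$, and $\infty$ otherwise. Fix a horizon $H$. Scan the edges with $T_e\le H$ in increasing order of $T_e$, and accept an edge if neither endpoint is covered yet. All other edges are \emph{rejected}.

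From now on a \emph{pair} means an accepted edge. The pairs and the uncovered single units partition the units into \emph{blocks}. Let $t_\alpha$ be the clock of the pair containing $\alpha$, or $H$ if there is none. The \emph{gap} of a rejected edge $e=\{\alpha,\beta\}$ is $g_e=T_e-\min(t_\alpha,t_\beta)$. For distinct blocks, let $c_{AB}=\max_{\alpha\in A,\beta\in B}c_{\alpha\beta}$. For a pair $A=\{\alpha,\beta\}$, let $D_A^2=\|v_\alpha-v_\beta\|^2+\|w_\alpha+w_\beta\|^2$.

\begin{cond}[Initialization]\label{cond:init}
Student mobilities lie in $[\frac12,2]$, $\rho_\alpha(0)=0$, and $c_{\alpha\beta}(0)\le\eps_0$ for $\alpha\ne\beta$. The numbers $H$ and $S$ satisfy
\[
H\ge\tfrac29\sqrt d,\qquad S\ge n\eps_0+\max_\alpha\sum_{e\ni\alpha\text{ rejected}}1/g_e .
\]
For a large absolute constant $C_0$, one of the following holds.
\begin{itemize}
\item[(G)] $H^3S^4\le\Lambda^{-C_0}$. In this case put $T=H$.
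\item[(O)] The student vectors are initially orthonormal, their mobilities are $1$, every teacher is covered, and $H\le\sqrt d\le\Lambda^{-C_0}S^{-2}$. In this case put $T=\Lambda^{-C_0}S^{-2}$.
\end{itemize}
\end{cond}

Let $\Delta=1/(\Lambda^2S)$. A pair $A$ and its units are \emph{free} up to time $u_A=T_A-\Delta$, \emph{locked} from time $u_A'=T_A+C_1\Delta$, and \emph{in transition} in between. The absolute constant $C_1$ is fixed in Lemma~\ref{lem:pair}. Uncovered units are always free. Theorems~\ref{thm:main}--\ref{thm:prune} rest on the following deterministic statement.

\begin{theorem}\label{thm:match}
Under Condition~\ref{cond:init}, the following hold on $[0,T]$. For every block $A$ we have $\sum_{B\ne A}c_{AB}\lesssim S$, and for every unit $|\rho_\alpha|\lesssim S$. A pair $A=\{\alpha,\beta\}$ has $c_{\alpha\beta}\lesssim\Lambda^2S$ while it is free, and $D_A\lesssim\Lambda^2S^2$ once it is locked.
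\end{theorem}

Implied constants and powers of $\Lambda$ never depend on $C_0$. We write $X\ll Y$ if $X/Y$ is below any required fixed power of $1/\Lambda$ once $C_0$ is large. Since $HS\ge H\eps_0\ge1$ and $nS\le S^2/\eps_0\le HS^2$, both cases give
\begin{equation}\label{eq:small}
TS^2\ll1,\qquad nS\ll1,\qquad S^2\ll1/H\le\eps_0,\qquad \Lambda\le\Delta\le H\le T .
\end{equation}
Also $g_e\ge1/S\ge\Delta$, and $u_A>0$ because $T_A\ge1/(18\eps_0)$.

\begin{cond}[Bootstrap hypothesis]\label{cond:boot}
For some $t_0\le T$, with $\bar c_{AB}=\sup_{t\le t_0}c_{AB}(t)$, the following hold on $[0,t_0]$.
\begin{itemize}
\item[(H1)] $\sum_{B\ne A}\bar c_{AB}\le\Lambda S$ for every block $A$.
\item[(H2)] $|\rho_\alpha|\le\Lambda S$ for every unit $\alpha$.
\item[(H3)] While a pair $A$ is free, $\frac12\le\lambda_A(T_A-t)a_A(t)\le2$, and its router entries are at most $2\eps_0$ in absolute value.
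\end{itemize}
\end{cond}

Section~\ref{sec:init} verifies Condition~\ref{cond:init}. Sections~\ref{sec:weak}--\ref{sec:blocks} assume both conditions and improve each bound in Condition~\ref{cond:boot} by a constant factor.

\subsection{Initialization Property}\label{sec:init}

\begin{lemma}\label{lem:init}
Under the hypotheses of Theorem~\ref{thm:main}, for either choice of $\eps$, the following holds with probability at least $1-\delta$. Case (O) of Condition~\ref{cond:init} is satisfied with $H=\frac29\sqrt d$ and $S=\Lambda^6\eps$, and the pairs are the $(i_\ell,j_\ell)$. For the second choice of $\eps$, also $T_{\ell+1}-T_\ell\gtrsim1/(\Lambda^4\eps)$ for all $\ell$.
\end{lemma}

\begin{proof}
Student-student clocks are infinite. For a student-teacher edge define the score $X_e=\sqrt d\,a_e(0)$, so that $T_e=H/X_e$ when $X_e>0$.

\textbf{Gaussian coupling.} Realize $[w_1(0),\dots,w_m(0)]$ as $\Gamma(\Gamma^\top\Gamma)^{-1/2}$, where $\Gamma\in\mathbb R^{d\times m}$ has independent $\mathcal N(0,1/d)$ entries. Using the columns of $\Gamma$ instead of the $w_i(0)$ gives independent standard Gaussian scores $\tilde X_e$. The singular values of $\Gamma$ are within $(\sqrt m+\Lambda)/\sqrt d$ of $1$ with probability at least $1-2e^{-\Lambda^2/2}$ \citep[Corollary~5.35]{vershynin}. Combine this with the Gaussian and spherical tail bounds. Outside an event of probability $O(m^2e^{-\Lambda^2/2})\le\delta/4$,
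\begin{equation}\label{eq:couple}
c_{\alpha\beta}(0)\le\eps_0,\qquad|\tilde X_e|\le\Lambda,\qquad|X_e-\tilde X_e|\lesssim\Lambda\sqrt m\cdot\Lambda\sqrt{m/d}=\Lambda^2m/\sqrt d .
\end{equation}

\textbf{Covering the teachers.} The variables $\xi_e=-\log\Phi(\tilde X_e)$ are independent standard exponentials. Select edges greedily in increasing order of $\xi_e$ until all teachers are covered, and put $\bar m=m-k$. When $r$ teachers are left, $r(r+\bar m)$ edges are available. By memorylessness, the last selected value has the law
\begin{equation}\label{eq:last}
\xi_{\rm last}=\sum_{r=1}^k\frac{E_r}{r(r+\bar m)},
\end{equation}
with independent standard exponentials $E_r$. Since $(1-x)^{-1}\le e^{2x}$ on $[0,\frac12]$,
\[
\E e^{\bar m\xi_{\rm last}/2}\le\exp\Big(\sum_{r\ge1}\frac{\bar m}{r(r+\bar m)}\Big)\le e\bar m .
\]
So some selected Gaussian score is below $2$ with probability at most $e\bar m\,\Phi(2)^{\bar m/2}\le\delta/4$.

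\textbf{Near ties.} Now stop the Gaussian scan at score $2$. Let $x_e$ be the score at which the scan \emph{without} $e$ first covers an endpoint of $e$, or $2$ if it never does. Then $x_e$ is independent of $\tilde X_e$, and $e$ is accepted exactly when $\tilde X_e>x_e$. Hence $\sum_e\E\bar\Phi(x_e)\le k$. Call $\gamma_e=x_e-\tilde X_e$ the \emph{margin} of a rejected edge. For $2\le x\le\Lambda$ and $\gamma\le1/\Lambda$,
\[
\Phi(x)-\Phi(x-\gamma)\lesssim\gamma\phi(x)\lesssim\gamma\Lambda\bar\Phi(x).
\]
So the expected number of rejected edges with $x_e\le\Lambda$ and $\gamma_e\le\gamma$ is $O(\gamma\Lambda k)$. Let $\gamma_0=\delta/(\Lambda^2k)$. By summing over dyadic ranges, the expected sum of $1/\gamma_e$ over such edges with $\gamma_0\le\gamma_e\le1/\Lambda$ is $O(\Lambda^2k)$. Margins above $1/\Lambda$ contribute at most $n\Lambda$ at each unit. By Markov's inequality, outside a further event of probability $O(\delta/\Lambda)$,
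\begin{equation}\label{eq:margin}
\min_e\gamma_e\ge\gamma_0,\qquad\max_\alpha\sum_{e\ni\alpha\text{ rejected}}1/\gamma_e\le2\Lambda^3m/\delta .
\end{equation}
The edges accepted before $e$ are among the at most $k$ edges accepted by the scan without $e$. Given the other scores, the probability that $e$ is accepted within $\gamma$ of an earlier accepted score is thus at most $k\gamma\phi(x_e)$. The sum over edges with $x_e\le\Lambda$ has expectation $O(\gamma\Lambda k^2)$. Outside a further event of probability $O(\delta/\Lambda)$, accepted scores therefore differ by at least $\gamma_0/k$.

\textbf{Back to the true scores.} The error in \eqref{eq:couple} is less than $\gamma_0/4$. A matching is the greedy one if every other edge meets a matched edge of larger score. So the true scores give the same matching, the accepted true scores lie in $[1,\Lambda]$, and the margins shrink by at most half. Thus $g_e\ge H\gamma_e/(2\Lambda^2)$, and \eqref{eq:margin} shows that $S=\Lambda^6\eps$ is admissible. If $C\ge C_0+12$, then $\sqrt d\le T_{\rm end}\le\Lambda^{-C_0}S^{-2}$. For the second choice of $\eps$, the error in \eqref{eq:couple} is less than $\gamma_0/(4k)$, so $T_{\ell+1}-T_\ell\ge H\gamma_0/(2k\Lambda^2)\gtrsim1/(\Lambda^4\eps)$.
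\end{proof}

\subsection{The Interaction Kernel}

For $z=(v,w)$ and $z'=(v',w')$, let $K(z,z')=\langle h_z,h_{z'}\rangle$. It is a function of the six variables
\[
a=w^\top w',\qquad b=v^\top v',\qquad\zeta=(\rho,\rho',p,q)=(v^\top w,\;v'^\top w',\;v^\top w',\;w^\top v').
\]
Let $G(b)=\E[\pi(X)\pi(X')]$ for standard Gaussians $X,X'$ with correlation $b$.

\begin{lemma}\label{lem:kernel}
We have $K=6a^3G(b)+a^2Q_2+aQ_4+Q_6$, where $Q_r$ is a homogeneous polynomial of degree $r$ in $\zeta$ whose coefficients are smooth functions of $b\in[-1,1]$. Both $G$ and $G'$ are positive on $[-1,1]$, and $G(0)=\frac14$. The function $U(\rho)=\frac12K(z,z)$ is an even polynomial with $U(0)>0$ and $U''(0)>0$.
\end{lemma}

\begin{proof}
Put $\psi(x)=\pi(v^\top x)\pi(v'^\top x)$. Shifting the Gaussian measure gives
\[
\E\big[\psi(x)e^{sw^\top x-s^2/2}e^{tw'^\top x-t^2/2}\big]=e^{sta}\,\E\psi(x+sw+tw').
\]
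Apply $\partial_s^3\partial_t^3$ at $s=t=0$. With $\partial_w$ the derivative in $x$ in direction $w$,
\[
K=\sum_{r=0}^3\binom3r^2r!\,a^r\,\E\big[\partial_w^{3-r}\partial_{w'}^{3-r}\psi\big].
\]
Each $\partial_w$ produces a factor $\rho$ or $q$, and each $\partial_{w'}$ a factor $p$ or $\rho'$. The coefficients are multiples of $G_{rs}(b)=\E[\pi^{(r)}(X)\pi^{(s)}(X')]$. They are smooth, since all derivatives of $\pi$ are bounded and Gaussian integration by parts gives $G_{rs}'=G_{r+1,s+1}$. Positivity of $G$ and $G'$ follows from $\pi,\pi'>0$.

For $z=z'$ the formula is an even polynomial in $\rho$. Its constant term is $6G(1)$, and its $\rho^2$ coefficient is $18\,\E[(\pi^2)''(X)]$. Since $\pi-\frac12$ is odd, $G(0)=\frac14$ and
\[
\E[(\pi^2)''(X)]=\E[(X^2-1)\pi(X)^2]=\operatorname{Cov}\big(X^2,(\pi(X)-\tfrac12)^2\big).
\]
This is positive because both arguments are strictly increasing in $|X|$.
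\end{proof}

Subscripts on $K$ denote partial derivatives of this formula. Using $|a||\zeta|^2\le a^2+|\zeta|^4$, we get
\begin{equation}\label{eq:der}
\begin{gathered}
K_a=18a^2G(b)+O(|a||\zeta|^2+|\zeta|^4),\qquad K_b=6a^3G'(b)+O\big(|\zeta|^2(a^2+|\zeta|^4)\big),\\
|\nabla_\zeta K|\lesssim|\zeta|(a^2+|\zeta|^4).
\end{gathered}
\end{equation}
The spherical gradients are
\begin{equation}\label{eq:grad}
\begin{aligned}
\nabla_wK&=K_a(w'-aw)+K_q(v'-qw)+K_\rho(v-\rho w),\\
\nabla_vK&=K_b(v'-bv)+K_p(w'-pv)+K_\rho(w-\rho v).
\end{aligned}
\end{equation}
Consider the box where all six variables are at most $\sigma$ in absolute value and $|a|\le\bar a\le\sigma$. On it, the first and second derivatives of $K$ are $O(\bar a+\sigma^2)$. So if the variables of both $(z,z')$ and $(\tilde z,\tilde z')$ lie in this box, then
\begin{equation}\label{eq:lip}
\|\nabla_zK(z,z')-\nabla_zK(\tilde z,\tilde z')\|\lesssim(\bar a+\sigma^2)\big(\|z-\tilde z\|+\|z'-\tilde z'\|\big).
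\end{equation}

\subsection{Approximating the Gradient Flow Dynamics}\label{sec:weak}

We have $\calL=\sum_\alpha U(\rho_\alpha)+\sum_{\alpha<\beta}K(z_\alpha,z_\beta)$. The \emph{force} of $\beta$ on $\alpha$ is the contribution of $K(z_\alpha,z_\beta)$ to $\dot Z_\alpha$. Two units are \emph{weakly coupled} if they lie in different blocks or are both free. In particular, a free unit is weakly coupled to all others.

By Condition~\ref{cond:boot}, the six variables of weakly coupled units are at most $\sigma:=\Lambda^3S$ in absolute value. Put $\kappa_{\alpha\beta}=a_{\alpha\beta}^2+\sigma^4$. By \eqref{eq:der} and \eqref{eq:grad}, the force of $\beta$ on $\alpha$ then has the form
\begin{equation}\label{eq:force}
Z_\beta P_{\alpha\beta}+Z_\alpha P'_{\alpha\beta},\qquad\|P_{\alpha\beta}\|\lesssim\kappa_{\alpha\beta},\qquad\|P'_{\alpha\beta}\|\lesssim\sigma\kappa_{\alpha\beta}.
\end{equation}
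The expert-expert entry of $P_{\alpha\beta}$ is $-\mu_\alpha K_a$, and its other entries are $O(\sigma\kappa_{\alpha\beta})$. By (H1) and \eqref{eq:small}, every $\alpha$ in a block $A$ satisfies
\begin{equation}\label{eq:sum}
\sum_{\beta\notin A}\sup_{t\le t_0}\kappa_{\alpha\beta}\lesssim\Lambda^2S^2+n\sigma^4\lesssim\Lambda^2S^2 .
\end{equation}

For a free student, it follows that $\dot\rho_\alpha=-(\mu_\alpha+\nu_\alpha)U'(\rho_\alpha)(1-\rho_\alpha^2)+\tO(S^3)$. Since $U''(0)>0$ and $\rho_\alpha(0)=0$, every free unit satisfies
\begin{equation}\label{eq:free}
|\rho_\alpha|\la S^3,\qquad\dot Z_\alpha=Z_\alpha M_\alpha+\sum_{\beta\ne\alpha}Z_\beta P_{\alpha\beta},\qquad\|M_\alpha\|\la S^3 .
\end{equation}
If both endpoints of an edge $e$ are free, all third units together contribute $\tO(S^3)$ to the derivative of each of its four inner products. As $18G(0)=\frac92$, we obtain
\begin{equation}\label{eq:crude}
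\dot a_e=\lambda_ea_e^2+\tO(S^3),\qquad\text{and the router entries of $e$ have derivative }\tO(S^3).
\end{equation}

\subsection{Establishing the Bootstrap Hypothesis: Inside a Pair}

Fix a pair $A=\{\alpha,\beta\}$ in which $\alpha$ is a student. Put $z=(v,w)=z_\alpha$ and $z'=(v',w')=(v_\beta,-w_\beta)$, with mobilities $\nu,\mu$ and $\nu',\mu'$. Then $a=a_A$, and $D=D_A$ satisfies $D^2=\|z-z'\|^2=4-2a-2b$. The \emph{internal} dynamics of the pair is the gradient flow of
\[
\calL_A=\tfrac12\|h_z-h_{z'}\|^2=U(\rho)+U(\rho')-K(z,z').
\]
The other blocks add a force $F$, with $\|F\|\lesssim\Lambda^2S^2$ by \eqref{eq:sum}. By \eqref{eq:der} and \eqref{eq:grad}, the internal velocities are
\begin{equation}\label{eq:internal}
\dot w=18\mu a^2G(b)(w'-aw)+\cdots,\qquad\dot v=6\nu a^3G'(b)(v'-bv)+\cdots,
\end{equation}
and symmetrically for $z'$. The dots stand for combinations of $v,w,v',w'$ with coefficients $O(|\zeta|)$. Let $\omega=|\zeta|(a^2+|\zeta|^4)+\|F\|$. Taking inner products in \eqref{eq:grad} shows that, while $|\zeta|$ is below a small constant,
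\begin{gather}
\dot a=18(\mu+\mu')a^2G(b)(1-a^2)+O(|\zeta|^2+\|F\|),\label{eq:a}\\
\dot b=6(\nu+\nu')a^3G'(b)(1-b^2)+O(|\zeta|^2+\|F\|),\label{eq:b}\\
\ddt(|\rho|+|\rho'|)\le-c(|\rho|+|\rho'|)+C\omega,\qquad|\dot p|+|\dot q|\lesssim|\rho|+|\rho'|+\omega.\label{eq:zeta}
\end{gather}
Here $\rho'=0$ if $\beta$ is a teacher. Define the \emph{center} of the pair by
\[
\hat Z_A=[\hat v,\hat w],\qquad\hat v=\frac{\nu'v+\nu v'}{\nu+\nu'},\qquad\hat w=\frac{\mu'w+\mu w'}{\mu+\mu'} .
\]

\begin{lemma}\label{lem:pair}
There is a \emph{capture time} $\tau_A\in[u_A,u_A']$ such that the following hold at times up to $t_0$.
\begin{itemize}
\item[(a)] Before $\tau_A$, we have $a>0$, $|b|\lesssim a+S$ and $\int_0^ta^2\lesssim1$.
\item[(b)] After $\tau_A$, we have $a,b\ge\frac12$ and $\int_{\tau_A}^tD\lesssim1$. Once $A$ is locked, $D\lesssim\Lambda^2S^2$.
\item[(c)] Once $A$ is locked, the internal dynamics contributes $\tO(S^4)$ to the velocity of $\hat Z_A$, and any other block $B$ contributes $\tO(S^2c_{AB}+S^4)$. The total force of $A$ on a unit of $B$ is also $\tO(S^2c_{AB}+S^4)$.
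\item[(d)] At all times $|\zeta|\lesssim S$.
\end{itemize}
\end{lemma}

\begin{proof}
While $A$ is free, (a) and (d) follow from (H3) and \eqref{eq:free}. Assume $u_A<t_0$. Then $a(u_A)\asymp\Lambda^2S$. Fix a small absolute constant $c_1$, and let $\tau_A$ be the first time at which $\min(a,b)=1-c_1$. If this has not happened by $t_0$, Step~1 shows that $t_0<u_A'$, and we set $\tau_A=u_A'$.

\textbf{Step 1: up to capture.} Work up to $\tau_A$, for as long as $|\zeta|\le\Lambda S$. The errors in \eqref{eq:a} and \eqref{eq:b} are then $O(\Lambda^2S^2)$, whereas $a(u_A)^2\asymp\Lambda^4S^2$. So $\dot a\gtrsim a^2$ as long as $a\le1-c_1$. Hence $a$ reaches $1-c_1$ within time $O(\Delta)$, with $\int a^2\lesssim1$, and does not fall below that level afterwards.

During this time $|\dot b|\lesssim a^2\lesssim\dot a$ and $\dot b\ge-O(\Lambda^2S^2)$. So $|b|\lesssim a+S$ and $b\ge-O(S)$. From then on, $\dot b\gtrsim1$ as long as $b\le1-c_1$. Thus capture occurs within a further time $O(1)$.

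By \eqref{eq:zeta}, for a large constant $C$ the quantity $Y=|p|+|q|+C(|\rho|+|\rho'|)$ satisfies
\[
\dot Y\le O(a^2+|\zeta|^4)\,Y+O(\Lambda^2S^2).
\]
Gr\"onwall's inequality gives $Y\lesssim S+\Lambda^2S^2\Delta\lesssim S$. So the bound $|\zeta|\le\Lambda S$ is never reached. This proves (a), proves (d) up to $\tau_A$, and shows $\tau_A=u_A+O(\Delta)$.

\textbf{Step 2: contraction.} We have $D(\tau_A)\le2\sqrt{c_1}$. If $c_1$ is small, Lemma~\ref{lem:local} applies from then on and gives
\[
D\le C\sqrt{c_1}\,e^{-c(t-\tau_A)}+C\Lambda^2S^2,
\]
with $c,C$ independent of $c_1$. Since $TS^2\ll1$, $\Delta\ge\Lambda$ and $S^2\ge1/d$, this proves (b) when $C_1$ is large enough.

\textbf{Step 3: the locked pair.} The residual contains $h_z-h_{z'}$, so
\[
\dot{\hat w}=-\frac{\mu\mu'}{\mu+\mu'}\big\langle R,\nabla_wh_z-\nabla_{w'}h_{z'}\big\rangle,
\]
and similarly for $\hat v$. The part $h_z-h_{z'}$ of $R$ contributes $O(D^2)$, because $z\mapsto h_z$ has bounded first and second derivatives (Lemma~\ref{lem:local}). A unit $\gamma\in B$ contributes $O(\|\nabla_zK(z,z_\gamma)-\nabla_zK(z',z_\gamma)\|)$. By \eqref{eq:lip} this is $O((c_{AB}+\sigma^2)D)$. The force of $A$ on $\gamma$ is a difference of the same kind, taken in the second argument of $K$. This proves (c).

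\textbf{Step 4: $\zeta$ from capture to locking.} We compare with a solution that has $\zeta=0$. Suppose $a(\tau_A)=1-c_1$; otherwise exchange the roles of routers and experts in the following construction. At time $\tau_A$, project $v'$ off $w'$, then $w$ off $v'$, then $v$ off the span of $w$ and $w'$, normalizing each time. Each step moves one vector by $O(S)$. For the last step this uses that $|a|$ is bounded away from $1$. A teacher is not moved, and the result has $\zeta=0$.

Start the internal dynamics, with $F=0$, from this configuration, and mark its quantities by tildes. By \eqref{eq:zeta}, $\tilde\zeta$ stays zero. By Lemma~\ref{lem:local}, $\int\tilde D\lesssim1$. Let $\mathcal E$ be the distance between the two solutions, in the Euclidean norm on the moving vectors weighted by their inverse mobilities. Extend $\calL_A$ off the spheres by normalizing its arguments. It is then $\frac12\|\Psi\|^2$ for a map $\Psi$ with bounded first and second derivatives near the spheres. So its Hessian is at least $-C\|\Psi\|$ times the identity, and $\|\Psi\|\lesssim\tilde D+\mathcal E$ on the segment between the two solutions. Hence
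\[
\dot{\mathcal E}\le C(\tilde D+\mathcal E)\mathcal E+C\Lambda^2S^2,\qquad\mathcal E(\tau_A)\lesssim S .
\]
The interval $[\tau_A,u_A']$ has length $O(\Delta)$. As long as $\mathcal E\le\Lambda S$ on it, $\int(\tilde D+\mathcal E)\lesssim1$, and therefore $\mathcal E\lesssim S$. So $|\zeta|\lesssim\mathcal E\lesssim S$ on the whole interval.

\textbf{Step 5: $\zeta$ after locking.} By (c), (H1) and $nS\ll1$, the center has speed $\tO(S^3)$. It therefore moves by $\tO(TS^3)\le S$ in total. Each entry of $\zeta$ is within $O(D)$ of $\hat v^\top\hat w$, which completes the proof of (d).
\end{proof}

\subsection{Establishing the Bootstrap Hypothesis: Free Edges}

\begin{lemma}\label{lem:freeedge}
Suppose both endpoints of an edge $e$ are free at time $t\le t_0$.
\begin{itemize}
\item[(a)] The router entries of $e$ are at most $\frac32\eps_0$ in absolute value.
\item[(b)] If $e$ is rejected, then $|a_e(t)|\lesssim\eps_0+1/g_e$.
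\item[(c)] If $T_e\le H$, then $\lambda_e(T_e-t)a_e(t)=1+O(1/\Lambda)$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that $t\le H$ and that on $[0,t]$ we have
\begin{equation}\label{eq:goal}
|\dot a_e-\lambda_ea_e^2|\le\vartheta a_e^2+r,\qquad\int_0^tr<\eta,\qquad\vartheta H+\eta H^2\le\Delta/\Lambda .
\end{equation}
The time $\min(T_e,2H)-t$ is at least $\Delta$ if $e$ is accepted, and at least $\min(g_e,H)\ge\Delta$ if $e$ is rejected. Also $\eta\le1/H\le\eps_0$. So Lemma~\ref{lem:riccati} gives (b) and (c).

In case (G), \eqref{eq:crude} gives \eqref{eq:goal} with $\vartheta=0$ and $\eta\la HS^3$, because $H^3S^3\ll1/S$. It also gives (a), because $HS^3\ll1/(H^2S)\le\eps_0$.

Now assume case (O). Every pair consists of a student and a teacher. Call a student \emph{captured} after the capture time of its pair. Write $a_i$ for the variable $a$ of the pair of student $i$. If $i$ is uncovered, then $a_i=0$ and $i$ is never captured.

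\textbf{Step 1: uncaptured students are almost orthogonal.} We claim that two distinct uncaptured students satisfy
\begin{equation}\label{eq:orth}
c_{il}\lesssim\Lambda^2S^2+\Lambda S(a_i+a_l).
\end{equation}
Let $\Pi$ project onto the orthogonal complement of all teacher vectors, and let $J_{il}=\|Z_i^\top\Pi Z_l\|$. Expand the remaining part of $Z_i^\top Z_l$ in the teacher vectors. By (H1) and Lemma~\ref{lem:pair}(a),(d),
\begin{equation}\label{eq:J}
c_{il}\le J_{il}+2\sum_{\text{teachers }j}c_{ij}c_{lj}\lesssim J_{il}+\Lambda^2S^2+\Lambda S(a_i+a_l).
\end{equation}
Since $Z_i^\top Z_l=0$ at time zero, $J_{il}(0)\lesssim k\eps_0^2\le S^2$. Since $\Pi$ kills the teacher vectors,
\[
\Pi\dot Z_i=\Pi Z_iM_i+\sum_{\text{students }s\ne i}\Pi Z_sP_{is}.
\]
Here $\|M_i\|\la S^3$ while $i$ is free, and $\|M_i\|\lesssim a_i^2+S$ in transition, by \eqref{eq:internal}. So $\int\|M_i\|\lesssim1$ up to capture. We have
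\[
\dot J_{il}\le(\|M_i\|+\|M_l\|)J_{il}+C\kappa_{il}+C\sum_{\text{students }s\ne i,l}(\kappa_{is}J_{sl}+\kappa_{ls}J_{si}).
\]
Let $J^*$ be the running maximum of $J_{il}$ over uncaptured students $i\ne l$. Work as long as $J^*\le\Lambda^3S^2$. We integrate the source terms.
\begin{itemize}
\item By \eqref{eq:J} and Lemma~\ref{lem:pair}(a), $\int\kappa_{il}\lesssim\Lambda^2S^2+\tO(TS^4)\lesssim\Lambda^2S^2$.
\item By \eqref{eq:sum}, uncaptured $s$ contribute $O(T\Lambda^2S^2J^*)\le S^2$.
\item If $s$ is captured and lies in the pair $B$, then $J_{sl},J_{si}\lesssim\|\Pi Z_s\|\lesssim D_B$. By \eqref{eq:sum} and Lemma~\ref{lem:pair}(b), these terms contribute $O(\Lambda^2S^2)$.
\end{itemize}
Gr\"onwall's inequality gives $J^*\lesssim\Lambda^2S^2$. So the bound $\Lambda^3S^2$ is never reached, and \eqref{eq:orth} follows. For two free students it gives $c_{il}\la S^2\ll\eps_0$. This proves the lemma for student-student edges.

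\textbf{Step 2: captured students forget the other teachers.} Let $l$ be captured, let $j$ be a free teacher, and let $y$ be one of the two vectors of $j$. The teacher paired with $l$ is orthogonal to $y$. So the main terms of \eqref{eq:internal} contract $w_l^\top y$ and $v_l^\top y$ at a rate bounded below, as $a,b\ge\frac12$. The remaining internal terms contribute $O(Sc_{lj})$. The force of $j$ contributes $O(\sigma c_{lj}+\sigma^4)$. All other forces contribute $\tO(S^3)$, since $j$ is weakly coupled to every unit. Hence $\dot c_{lj}\le-c\,c_{lj}+\tO(S^3)$. Integrating from the capture of $l$, for as long as $j$ is free,
\begin{equation}\label{eq:forget}
\int c_{lj}\la S+TS^3\la S .
\end{equation}

\textbf{Step 3: student-teacher edges.} Let $e=\{i,j\}$ join a student and a teacher that are free at time $t$. Then $t\le H$, because $j$ is covered. The teacher vectors are orthonormal, so \eqref{eq:free} gives
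\begin{equation}\label{eq:fine}
\ddt Z_j^\top Z_i=Z_j^\top Z_iM_i+P_{ij}+O(r_0),\qquad r_0=\sum_{\text{students }l\ne i}\kappa_{il}c_{lj}.
\end{equation}
For uncaptured $l$, \eqref{eq:orth} gives $\kappa_{il}\la S^4+S^2a_l^2$, whose integral is $\tO(S^2)$. Moreover $\sum_l\sup_{[0,t]}c_{lj}\la S$ by (H1) and (H3). For captured $l$ we use \eqref{eq:sum} and \eqref{eq:forget}. Together these give $\int_0^tr_0\la S^3$.

Integrating \eqref{eq:crude} gives $\int_0^ta_e^2\la S$. By \eqref{eq:fine}, the router entries have derivative $\tO(Sa_e^2+S^4+r_0)$. They therefore change by $\tO(S^2)\ll\eps_0$, which proves (a).

Now $|b|,|\zeta|\lesssim\eps_0$ for this edge. So \eqref{eq:der} and \eqref{eq:fine} give
\begin{align*}
|\dot a_e-\lambda_ea_e^2|&\la\eps_0a_e^2+(\eps_0^2+S^3)|a_e|+\eps_0^4+S^3\eps_0+r_0\\
&\la Sa_e^2+\eps_0^4/S+S^5+S^3\eps_0+r_0,
\end{align*}
where we used $x|a_e|\le Sa_e^2+x^2/S$. In case (O) we have $H\eps_0\le\Lambda$. So the first two bounds of \eqref{eq:goal} hold with $\vartheta\la S$ and $\eta\la\eps_0^3/S+S^3$. The third follows from
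\[
S(\vartheta H+\eta H^2)\la HS^2+\eps_0+(HS^2)^2\ll1.\qedhere
\]
\end{proof}

\subsection{Establishing the Bootstrap Hypothesis: Distinct Blocks}\label{sec:blocks}

For distinct blocks put $W_{AB}=\sum_{E\ne A,B}\bar c_{AE}\bar c_{EB}+S\bar c_{AB}+S^3$, where $E$ runs over blocks. By (H1) and \eqref{eq:small}, $\sum_{B\ne A}W_{AB}\la S^2$.

\begin{lemma}\label{lem:blocks}
With the sum taken over the edges between $A$ and $B$,
\[
\bar c_{AB}\lesssim\eps_0+\sum_e1/g_e+\tO(S^2+t_0SW_{AB}).
\]
Consequently $\sum_{B\ne A}\bar c_{AB}\lesssim S$.
\end{lemma}

\begin{proof}
Consider the forces of all third blocks $E$ on a unit of $A$. By \eqref{eq:force}, their total inner product with a vector of $B$ is at most
\[
C\sum_{E\ne A,B}(\sigma\bar c_{AE}+\sigma^4)(\bar c_{EB}+\sigma\bar c_{AB})\la SW_{AB}.
\]
The same holds with $A$ and $B$ exchanged. The times $u_A,u_A',u_B,u_B'$, where defined, cut $[0,t_0]$ into at most five intervals. Each is of one of three types.

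\textbf{Both blocks are free.} Lemma~\ref{lem:freeedge} gives $c_{AB}\lesssim\eps_0+\sum_e1/g_e$.

\textbf{At least one block is in transition.} The interval has length $O(\Delta)$. Suppose that $A$ is a pair and that $c_{AB}=|w^\top y|$, where $y$ is a vector of $B$. Since $|w'^\top y|\le c_{AB}$, the main term of \eqref{eq:internal} increases $|w^\top y|$ at rate at most $18\mu a^2G(b)(1-a)c_{AB}$. The same argument applies to $w',v,v'$, because $a>0$ and $G'>0$.

We have $1-a,\,1-b\le D_A^2/2$ and $|\zeta|\lesssim S$. So the internal dynamics of $A$ increases $c_{AB}$ at rate at most $C\omega_Ac_{AB}$, where $\omega_A=a_A^2D_A^2+S$. For a single unit the same holds with $\omega_A=S$, by \eqref{eq:free}. The forces between $A$ and $B$ have norm $O(c_{AB}^2+\sigma^4)$. Hence
\[
\dot c_{AB}\le C(\omega_A+\omega_B+\Lambda S)c_{AB}+\tO(SW_{AB}).
\]
By Lemma~\ref{lem:pair}(a),(b) and $\Lambda S\Delta\le1$, the coefficient has integral $O(1)$ over the interval. So $c_{AB}$ grows by at most a constant factor, plus $\tO(t_0SW_{AB})$.

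\textbf{Neither block is in transition, and at least one is locked.} Represent each locked block by its center, and a free block by all its vectors. Let $\hat c$ be the largest absolute inner product between the representatives of $A$ and those of $B$. Then $|\hat c-c_{AB}|\la S^2$.

Centers are convex combinations of vectors of the block, up to sign. So third blocks still contribute $\tO(SW_{AB})$ to the derivative of $\hat c$. By Lemma~\ref{lem:pair}(c), the internal dynamics of a locked block and the forces between $A$ and $B$ contribute $\tO(S^2c_{AB}+S^4)$. By \eqref{eq:free}, the internal dynamics of a free block contributes $\tO(S^2c_{AB})$. All of these are $\tO(SW_{AB})$. So $c_{AB}$ grows by at most $\tO(S^2+t_0SW_{AB})$.

Chaining the intervals proves the first claim. Summing it over $B$ gives $O(S)+\tO(nS^2+TS^3)$, which is $O(S)$ by \eqref{eq:small}.
\end{proof}

\subsection{Formalizing the Proof of Theorem~\ref{thm:main}}

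\begin{proof}[Proof of Theorem~\ref{thm:match}]
Condition~\ref{cond:boot} holds strictly for $t_0=0$. Let $t_0\le T$ be the largest time for which it holds. Lemma~\ref{lem:blocks} makes (H1) strict. Equation \eqref{eq:free} and Lemma~\ref{lem:pair}(d) make (H2) strict. Lemma~\ref{lem:freeedge}(a),(c) makes (H3) strict. By continuity, $t_0=T$. The conclusions are these improved bounds together with Lemma~\ref{lem:pair}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On the event of Lemma~\ref{lem:init}, apply Theorem~\ref{thm:match} with $S=\Lambda^6\eps$. Then $T\ge T_{\rm end}$, and the clocks of the pairs are the $T_\ell\le H$. Since $\Delta=\Delta_\star/\Lambda$, pair $\ell$ is free before $T_\ell-\Delta_\star$ and locked after $T_\ell+\Delta_\star$. A locked pair has both alignments at least $1-D_A^2/2=1-\tO(\eps^4)$. The remaining inner products inside a pair are the entries of $\zeta$, which Lemma~\ref{lem:pair}(d) bounds. For the second choice of $\eps$, Lemma~\ref{lem:init} gives $T_{\ell+1}-T_\ell>2\Delta_\star$.
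\end{proof}

\section{Proof of Theorem~\ref{thm:iid}}\label{app:iid}

\textbf{Part 1: the limit.} Define the scores $X_e=\sqrt d\,(\mu_\alpha+\mu_\beta)a_e(0)$, so that $T_e=2\sqrt d/(9X_e)$ when $X_e>0$. The student mobilities tend to $1$ in probability. By the multivariate central limit theorem, the variables $\sqrt d\,a_e(0)$ converge jointly to independent standard Gaussians. So the scores converge in law to those that define $\mathsf N$.

The limiting scores are almost surely distinct and nonzero, and the greedy matching is locally constant at such score vectors. Let $\mathsf N_d$ be the number of teachers covered by the greedy matching of all edges with positive score. Then $\mathsf N_d$ converges in law to $\mathsf N$.

With probability tending to one, $c_{\alpha\beta}(0)\le\eps_0$, all finite clocks are at most $\Lambda\sqrt d$, and any two of them differ by at least $\sqrt d/\Lambda$. Take $H=d^{3/5}$ and $S=2n\eps_0$. Then $H^3S^4=\tO(d^{-1/5})$, so case (G) of Condition~\ref{cond:init} holds. Theorem~\ref{thm:match} gives both items, since an uncovered teacher is a block by itself.

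\textbf{Part 2: the upper bound.} Run the limiting scan by lowering a level $y$ from $\infty$ to $0$. Given the past, the scores of the edges with two uncovered endpoints are independent and conditioned to lie below $y$. So each such student-teacher edge is accepted at rate $\phi(y)/\Phi(y)$, and each such student-student edge at rate $\phi(y/2)/(2\Phi(y/2))$. Call these events \emph{recoveries} and \emph{cancellations}.

Let $n_y$ be the number of uncovered students at level $y$, and let $\bar n=\E n_y$. In the variable $u=-\log\Phi(y/2)$, cancellations occur at total rate $\binom{n_y}2$ and remove two students each. Recoveries only decrease $n_y$. By Jensen's inequality, $d\bar n/du\le-\bar n(\bar n-1)$. Therefore
\[
1/\bar n\ge1-e^{-u}=\bar\Phi(y/2),\qquad\text{so}\qquad\E n_y\lesssim(1+y)e^{y^2/8}
\]
for every $m$. Let $x=\sqrt{2\log k}$. At most $n_x$ recoveries occur below level $x$. Hence
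\[
\E\mathsf N\le\E n_x+2k\int_x^\infty\phi(y)\,\E n_y\,dy\lesssim(1+x)e^{x^2/8}+ke^{-3x^2/8}\lesssim k^{1/4}\sqrt{\log k}.
\]

\textbf{Part 3: the lower bound.} Let $n_\star=\lfloor k^{1/4}/4\rfloor$. Let $\mathsf M$ count the cancellations that occur while at most $n_\star$ students and at least $k/2$ teachers are uncovered. Above level $x$, their expected number is at most
\[
\binom{n_\star}2\big(-\log\Phi(x/2)\big)\le\tfrac12n_\star^2e^{-x^2/8}\le n_\star/8 .
\]
At a level $y\in[0,x]$, the ratio of their rate to the rate of recoveries is at most $(n_\star/k)e^{3y^2/8}\le\frac14$. So $\E\mathsf M\le n_\star/8+\E\mathsf N/4$.

By Part~2, $\mathbb P(\mathsf N>k/2)=o(1)$ as $k\to\infty$, uniformly in $m$. Suppose that $\mathsf N\le k/2$ and some student is never covered. Then the integral of the recovery rate over $y\in[0,1]$ is at least $k\phi(1)/2$. This integral has expectation at most $\E\mathsf N=o(k)$, so this event also has probability $o(1)$.

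Outside these two events, $n_y$ passes through $n_\star$ or $n_\star-1$ and ends at $0$, while at least $k/2$ teachers stay uncovered. Thus $\mathsf N+2\mathsf M\ge n_\star-1$. Taking expectations gives $\frac32\E\mathsf N\ge(1-o(1))(n_\star-1)-n_\star/4\gtrsim k^{1/4}$. \qed

\section{Proof of Theorem~\ref{thm:sharp}}

\textbf{Width.} Part~1 of Appendix~\ref{app:iid} applies, with all student-student clocks infinite. In the limit, a teacher is uncovered exactly when the last greedy score is negative, that is, when $\xi_{\rm last}>\log2$. By \eqref{eq:last}, this has probability at least $\mathbb P(E_1>(\bar m+1)\log2)=2^{-(\bar m+1)}$.

\textbf{Duration, Part 1: a close runner-up.} Here $\eps\asymp k/\sqrt d$ and $m^2\eps\lesssim d^{-1/14}$. Use the variables $\xi_e$ from Lemma~\ref{lem:init}, and let $\xi_{(j)}$ be the selected value for teacher $j$. The expected number of edges with $\xi_e<1/(40k)$ is at most $k/20$. So with probability at least $0.9$, at least $k/2$ teachers have $\xi_{(j)}\ge1/(40k)$.

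Condition on the selected edges and their values. For these teachers $j$ and the $k$ unused students $i$, the excesses $\xi_{ij}-\xi_{(j)}$ are independent standard exponentials. With probability at least $1-e^{-5/2}>0.9$, one such edge $e=\{i,j\}$ has excess at most $5/k^2$. The function $\phi/\Phi$ is decreasing and is at least $-\log\Phi$ on $[2,\infty)$. So on the event of Lemma~\ref{lem:init}, the excess is at least $\gamma_e\xi_{(j)}$, and $\gamma_e\le200/k$. Hence $T_e\le H$ and $1/g_e\gtrsim\eps$. All these events hold together with probability at least $\frac12$.

Let $A=\{l,j\}$ be the pair of teacher $j$, and put $s=a_e=w_i^\top w_j^\star$. Lemma~\ref{lem:freeedge}(c) gives $s(u_A)\gtrsim1/g_e$. Lemma~\ref{lem:blocks} with $t_0=\sqrt d$ gives $\bar c_{\{i\}A}\lesssim\eps_0+1/g_e\lesssim S$. So during the transition of $A$, its force changes $s$ by
\[
O\big(\Delta(\bar c_{\{i\}A}^2+\sigma^4)\big)=O\big((\eps_0+1/g_e)/\Lambda^2\big)=o(1/g_e).
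\]
By \eqref{eq:free} and Lemma~\ref{lem:pair}(c), all other contributions to $\dot s$ on $[u_A,\sqrt d]$ are $\tO(S^3)$. Their integral is $o(\eps)$. Therefore $s_0:=s(\sqrt d)\gtrsim\eps$.

\textbf{Duration, Part 2: the runner-up keeps growing.} Suppose the last two items of Theorem~\ref{thm:main} hold on $[\sqrt d,\sqrt d+C_2\eps^{-2}]$, where $C_2$ is a large constant. Then every pair has $D\la\eps^2$, and the bounds \eqref{eq:force} hold between blocks with $\sigma=\tO(\eps)$. The derivations of \eqref{eq:free} and \eqref{eq:crude} now give, for unused students $r\ne i$,
\[
|\rho_i|,|\rho_r|\la m\eps^3,\qquad\dot a_{ir}=9a_{ir}^2+\tO(m\eps^3),\qquad\text{and hence}\quad\int a_{ir}^2\la m\eps .
\]
Let $x=w_i^\top(w_l-w_j^\star)$, so that $|x|\la\eps^2$.

To compute $\dot s$, take the inner product of the first line of \eqref{eq:grad} with $w_j^\star$. For a unit outside $A$, the result is a smooth function of inner products of size $\tO(\eps)$ that vanishes to third order. The two units of a pair enter with opposite signs, and their arguments differ by $\tO(\eps^2)$. So each pair other than $A$ contributes $\tO(\eps^4)$. For $A$ itself the same is true, except for the quadratic terms $\frac92s^2-\frac92(s+x)^2$. Thus
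\[
\dot s=-9sx+\tO\Big(m\eps^4+\eps\sum_ra_{ir}^2\Big).
\]
Next, $\dot x=w_i^\top\dot w_l+\tO(m\eps^4)$. Put $G_1=18G(1)$. In the pair $A$ we have $|\zeta|\lesssim D$, so \eqref{eq:internal} contributes $-G_1x+\tO(\eps^3)$. The force of $i$ on $l$ contributes $-\frac92s^2+\tO(\eps^3)$, and every other unit contributes $\tO(\eps^3)$. Thus
\[
\dot x=-G_1x-\tfrac92s^2+\tO(m\eps^3).
\]
Combining the two equations,
\[
\ddt\Big(s-\frac{9sx}{G_1}\Big)=\frac{81}{2G_1}s^3+\tO\Big(m\eps^4+\eps\sum_ra_{ir}^2\Big).
\]
The error has integral $\tO(m^2\eps^2)=o(\eps)$, and $sx=\tO(\eps^3)$. So $s(t)\ge s_0/2+c\int_{\sqrt d}^ts^3$. This forces blow-up within time $O(s_0^{-2})=O(\eps^{-2})$, which is a contradiction when $C_2$ is large. \qed

\section{Proof of Theorem~\ref{thm:prune}}\label{app:prune}

\textbf{Pruning.} Suppose the current model contains all matched students and a set $\mathcal U$ of unused ones. Its residual is $R=\sum_{i\in\mathcal U}h_{z_i}+R'$, where $\|R'\|\lesssim\sum_AD_A\lesssim k\Lambda^2S^2\ll1$. Deleting student $r$ changes $\|R\|^2$ by $\|h_{z_r}\|^2-2\langle R,h_{z_r}\rangle$. By Lemma~\ref{lem:kernel} and Theorem~\ref{thm:match}, $\|h_{z_r}\|^2=2U(0)+O(S^2)$, and $|K(z_i,z_r)|\lesssim S^3$ for distinct students. So the change is $-2U(0)+o(1)$ if $r\in\mathcal U$, and $2U(0)+o(1)$ if $r$ is matched. By induction, the rule deletes all unused students and then stops.

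\textbf{Fine-tuning.} Let $D=\max_AD_A$. Every $\rho_\alpha$ and every inner product between different pairs is $O(D)$, because the teacher vectors are orthonormal. By \eqref{eq:lip}, the total force of one pair on the student of another pair is $O(D^2)$. Let $V=\max_A\sqrt{\calL_A}$. Lemma~\ref{lem:local} gives $V\asymp D$ and $\dot V\le-cV+CkV^2$. Initially $kV\lesssim k\Lambda^2S^2\ll1$. So $\dot V\le-cV/2$ at all later times. Finally $\calL\lesssim k^2V^2$. \qed

\section{Auxiliary Results}

\begin{lemma}[Local contraction]\label{lem:local}
On vectors of norm at most $2$, the map $z\mapsto h_z$ has first and second derivatives bounded by an absolute constant. Let $(z,z')$ follow the spherical gradient flow of $\calL_A=\frac12\|h_z-h_{z'}\|^2$ plus a tangent force $F$. Suppose that the mobilities of $z$ lie in $[\frac12,2]$ and those of $z'$ in $[0,2]$. There is an absolute constant $c_0>0$ such that, whenever $D=\|z-z'\|\le c_0$,
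\[
\sqrt{\calL_A}\asymp D,\qquad\ddt\sqrt{\calL_A}\le-c\sqrt{\calL_A}+C\|F\| .
\]
\end{lemma}

\begin{proof}
The derivative bounds follow from H\"older's inequality, since $\pi$ and its derivatives are bounded. For a tangent vector $y=(y_v,y_w)$ at $z$,
\[
dh_z[y]=\pi'(v^\top x)He_3(w^\top x)\,y_v^\top x+3\pi(v^\top x)\big((w^\top x)^2-1\big)\,y_w^\top x .
\]
The odd part of this function of $x$ is $\frac32((w^\top x)^2-1)\,y_w^\top x$. Since $y_w\perp w$, it follows that $\|dh_z[y]\|\gtrsim\|y_w\|$. For a unit vector $y_v$, the norm of the first term is a positive continuous function of the Gram matrix of $v,w,y_v$, which ranges over a compact set. So also $\|dh_z[y]\|\ge c\|y_v\|-C\|y_w\|$. Together these give $\|dh_z[y]\|\asymp\|y\|$.

Take $y$ to be the tangent projection of $z-z'$ at $z$. Then $y=z-z'+O(D^2)$ and $h_z-h_{z'}=dh_z[y]+O(D^2)$. For small $D$ this gives $\sqrt{\calL_A}\asymp D$ and $y^\top\nabla_z\calL_A\gtrsim D^2$. Hence $\|\nabla_z\calL_A\|\gtrsim D$. The full gradient has norm $O(D)$, so $\dot{\calL}_A\le-cD^2+CD\|F\|$, which gives the claim.
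\end{proof}

\begin{lemma}[Perturbed quadratic growth]\label{lem:riccati}
Let $\lambda\in[2,18]$ and $t\le H$. Suppose that $|\dot a-\lambda a^2|\le\vartheta a^2+r$ on $[0,t]$, where $\vartheta,r\ge0$ and $\int_0^tr<\eta$. Let $T_a=1/(\lambda a(0))$ if $a(0)>0$, and $T_a=\infty$ otherwise. Put $T'=\min(T_a,2H)$ and $\chi=\vartheta H+\eta H^2$, and assume $T'-t\ge C\chi$ for a large absolute constant $C$. Then
\[
a(0)-\eta\le a(t)\le\frac1{\lambda(T'-t)-O(\chi)} .
\]
If $T_a\le H$, then also $1/a(t)=\lambda(T_a-t)+O(\chi)$.
\end{lemma}

\begin{proof}
The assumption gives $\vartheta\le2/C$ and $\eta\le2/(CH)$. Let $I(s)=\eta-\int_0^sr>0$, and write $a^+=\max(a,0)$.

The function $a_{\rm up}=a^++I$ is positive and satisfies $\dot a_{\rm up}\le(\lambda+\vartheta)a_{\rm up}^2$. Since $a(0)^+\le1/(\lambda T')$,
\[
\frac1{a_{\rm up}(t)}\ge\lambda T'-(\lambda T')^2\eta-(\lambda+\vartheta)t\ge\lambda(T'-t)-O(\chi).
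\]
This proves the upper bound.

The function $a_{\rm low}=a-I$ satisfies $\dot a_{\rm low}\ge(\lambda-\vartheta)a^2\ge0$, which proves the lower bound. If $T_a\le H$, then $\eta\le a(0)/2$. So $0<a_{\rm low}\le a$ and $\dot a_{\rm low}\ge(\lambda-\vartheta)a_{\rm low}^2$. Therefore
\[
\frac1{a(t)}\le\frac1{a(0)-\eta}-(\lambda-\vartheta)t\le\lambda(T_a-t)+O(\chi).\qedhere
\]
\end{proof}

\end{document}
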